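# A Logarithmic Last-Iterate Law for a Tseng-Type Algorithm for the Split Problem of Fixed Points and Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Liou proved weak convergence of a self-adaptive Tseng-type algorithm for a split problem with two Lipschitz pseudocontractions and two Lipschitz, weakly sequentially continuous, pseudomonotone variational inequalities. We extend their theorem to a larger parameter range and to monotone operators without weak continuity. We then make it quantitative. If the variational inequalities are monotone and the parameters and step-sizes are eventually constant, the residual of the $k$-th iterate is $O((\log k)^{-\theta})$, with explicit exponents and dimension-free constants. The logarithm is unavoidable: for one cocoercive operator and one linear constraint, the residual can exceed a negative power of $\log k$ infinitely often. As an application, we obtain a polynomial last-iterate rate for Tseng's method with a constant step-size for a single monotone inclusion.

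**Keywords:** split problem; variational inequality; pseudocontractive operator; Tseng's method; last-iterate rate

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for $\phi:C\to H$ asks for $p\in C$ with
$$\langle\phi(p),x-p\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$
Its solutions form the set $\mathrm{Sol}(C,\phi)$. Two basic methods for (1) are Korpelevich's extragradient method [1] and Tseng's method [2],
$$y^k=\mathrm{proj}_C[x^k-\gamma\phi(x^k)],\qquad x^{k+1}=y^k+\gamma[\phi(x^k)-\phi(y^k)].\tag{2}$$

Now let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Given $S:C\to C$, $T:Q\to Q$, $f:C\to H_1$ and $g:H_2\to H_2$, the split problem is to find a point of
$$\Gamma=\{x\in\mathrm{Fix}(S)\cap\mathrm{Sol}(C,f):\ Ax\in\mathrm{Fix}(T)\cap\mathrm{Sol}(Q,g)\}.\tag{3}$$
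Equivalently, one seeks a zero in $C$ of the residual
$$\begin{aligned}\mathrm{Res}(x)={}&\|x-Sx\|+\|x-\mathrm{proj}_C[x-f(x)]\|\\&+\|Ax-T\,\mathrm{proj}_Q[Ax]\|+\|Ax-\mathrm{proj}_Q[Ax-g(Ax)]\|.\end{aligned}\tag{4}$$

Zhu and Liou [3] combined two steps of type (2) with two Ishikawa steps [4] and proved weak convergence to a point of $\Gamma$. Strongly convergent modifications for related split problems have followed; see, for example, [5,6]. The theorem in [3] does not say how accurate the current iterate is.

For a single monotone problem, this question has been studied closely. Monteiro and Svaiter [7] bounded the *best* of the first $k$ residuals of (2) by $O(k^{-1/2})$. The *last* iterate of the extragradient method has the same rate, and that rate is tight [8–10]. See [11–14] for refinements and for single-call and parameter-free methods. These last-iterate proofs rely on a residual-type quantity that decreases along the iteration. I know of no last-iterate rate for a composition of Tseng or Ishikawa steps belonging to different Lipschitz monotone operators. Such steps need not be nonexpansive.

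For Lipschitz data and $\Gamma\ne\emptyset$, we prove the following.

- Theorem 1 extends the theorem of [3] to a larger parameter range, and to monotone $f,g$ without weak sequential continuity.
- Theorem 2 gives $\mathrm{Res}(x^k)=O((\log k)^{-\theta})$ when $f,g$ are monotone and the parameters and step-sizes are eventually constant.
- Theorem 3 shows that this rate is optimal up to the value of $\theta$. In particular, the algorithm has no polynomial last-iterate rate.
- Theorem 4 gives a polynomial last-iterate rate for (2) in the monotone case, for every constant step-size below the reciprocal of the Lipschitz constant.

Theorems 2 and 3 are the main contribution. Theorem 2 assumes more than Theorem 1, and Examples 1 and 2 show that its uniform estimate fails for pseudomonotone operators and for freely varying parameters.

## 2. Preliminaries

An operator $\phi$ is said to be

- monotone on $C$, if $\langle\phi(x)-\phi(y),x-y\rangle\ge0$ for all $x,y\in C$;
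- pseudomonotone on $C$, if $\langle\phi(y),x-y\rangle\ge0$ implies $\langle\phi(x),x-y\rangle\ge0$ for all $x,y\in C$;
- $c$-cocoercive, if $\langle\phi(x)-\phi(y),x-y\rangle\ge c\|\phi(x)-\phi(y)\|^2$ for all $x,y$, where $c>0$.

An operator $S:C\to C$ is pseudocontractive if and only if $I-S$ is monotone. We use the identity
$$\|U\|^2=\|V\|^2-\|V-Y\|^2+\|U-Y\|^2-2\langle V-U,Y\rangle.\tag{5}$$
We also use the firm nonexpansiveness of projections and the standard estimate
$$\|x-\mathrm{proj}_C[x-d]\|\le\max\{1,1/\gamma\}\,\|x-\mathrm{proj}_C[x-\gamma d]\|\qquad(\gamma>0).\tag{6}$$

**Lemma 1** (Opial [15])**.** *Let $\Gamma\ne\emptyset$. If $\lim_k\|x^k-p\|$ exists for every $p\in\Gamma$ and all weak cluster points of $\{x^k\}$ lie in $\Gamma$, then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.** *Let $\omega>0$ and $\Psi(x,P)=\langle P,x\rangle-\|P\|^2/\omega$. Suppose that $\Psi(x_i-x_j,P_i-P_j)\ge0$ for all members of a family $(x_i,P_i)\in H\times H$. Then there is a $(1/\omega)$-cocoercive $F:H\to H$ with $F(x_i)=P_i$ for all $i$.*

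This is Kirszbraun's extension theorem [16], applied to the nonexpansive map $x_i\mapsto x_i-2P_i/\omega$. Its use for building worst cases is familiar from performance estimation [17]. The next lemma is also standard.

**Lemma 3.** *Let $\phi:C\to H$ be Lipschitz, and either monotone, or pseudomonotone and weakly sequentially continuous. If $C\ni y^n\rightharpoonup p$ and $\limsup_n\langle\phi(y^n),y^n-u\rangle\le0$ for all $u\in C$, then $p\in\mathrm{Sol}(C,\phi)$.*

**Proof.** Suppose that $\langle\phi(p),p-u\rangle>0$ for some $u\in C$. For small $t\in(0,1)$, the point $u_t=p+t(u-p)$ satisfies
$$\lim_n\langle\phi(u_t),y^n-u_t\rangle=t\langle\phi(u_t),p-u\rangle>0.$$
If $\phi$ is monotone, this contradicts the hypothesis at $u_t$. In the other case, $\langle\phi(y^n),y^n-u_t\rangle\ge0$ for large $n$. Hence
$$\langle\phi(y^n),y^n-u\rangle\ge(1-t)\langle\phi(y^n),p-u\rangle\to(1-t)\langle\phi(p),p-u\rangle>0,$$
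which is again a contradiction. □

## 3. Main Results

**Algorithm 1.** Choose $x^0\in C$ and $\gamma_0,\tau_0>0$.

*Step 1.* Given $x^k,\gamma_k,\tau_k$, compute
$$\begin{aligned}
\tilde x^k&=(1-\alpha_k)x^k+\alpha_kSx^k,& v^k&=(1-\beta_k)x^k+\beta_kS\tilde x^k,\\
y^k&=\mathrm{proj}_C[v^k-\gamma_kf(v^k)],& u^k&=(1-\vartheta)v^k+\vartheta y^k+\vartheta\gamma_k[f(v^k)-f(y^k)],\\
w^k&=\mathrm{proj}_Q[Au^k-\tau_kg(Au^k)],& r^k&=(1-\delta)Au^k+\delta w^k+\delta\tau_k[g(Au^k)-g(w^k)].
\end{aligned}$$
Then compute
$$t^k=\mathrm{proj}_Q[r^k],\qquad \tilde t^k=(1-\lambda_k)t^k+\lambda_kTt^k,\qquad q^k=(1-\zeta_k)t^k+\zeta_kT\tilde t^k.$$

*Step 2.* Put $z^k=u^k+\varepsilon A^*(q^k-Au^k)$ and $x^{k+1}=\mathrm{proj}_C[z^k]$.

*Step 3.* If $\gamma_k\|f(v^k)-f(y^k)\|\le\omega\|v^k-y^k\|$, keep $\gamma_{k+1}=\gamma_k$. Otherwise put
$$\gamma_{k+1}=\chi\,\frac{\omega\|v^k-y^k\|}{\|f(v^k)-f(y^k)\|}.$$
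Update $\tau_k$ in the same way, with $g,\mu,Au^k,w^k$ in place of $f,\omega,v^k,y^k$.

For $L\ge1$, define
$$\Omega(L)=\{(\alpha,\beta)\in(0,\infty)^2:\ \beta(1-\alpha L)^2<2\alpha(1-\alpha-\alpha L),\ \ \beta(1+2\alpha+\alpha^2L^2)<2\alpha\}.$$
Points of $\Omega(L)$ satisfy $\alpha<1/(1+L)$ and $\beta<1/2$. We impose the following conditions.

- **(c1)** $S$ and $T$ are pseudocontractive, with Lipschitz constants $L_1,L_2\ge1$.
- **(c2)** $f$ is $\kappa_1$-Lipschitz on $C$. On $C$ it is either monotone, or pseudomonotone and weakly sequentially continuous.
- **(c3)** $g$ is $\kappa_2$-Lipschitz on $H_2$ and satisfies the same alternative on $Q$.
- **(r1)** The pairs $(\alpha_k,\beta_k)$ lie in a compact subset of $\Omega(L_1)$.
- **(r2)** The pairs $(\lambda_k,\zeta_k)$ lie in a compact subset of $\Omega(L_2)$.
- **(r3)** $\omega,\mu\in(0,1)$, $0<\vartheta<\frac2{1+\omega}$, $0<\delta<\frac2{1+\mu}$, $\chi\in(0,1]$, $\varepsilon>0$ and $\varepsilon\|A\|^2\le1$.

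**Remark 1.** For $\chi=1$ this is Algorithm 1 of [3], with two domain matters made explicit. First, [3] applies $T:Q\to Q$ directly to $r^k$, and whenever that is defined we have $t^k=r^k$. Second, the lower bound for $\tau_k$ in [3] uses the Lipschitz inequality at $Au^k$, which may lie outside $Q$. This is why (c3) is stated on $H_2$.

The ranges in [3] are $\beta_k<\alpha_k<1/(1+\sqrt{1+L_1^2})$ with uniform margins, their analogue for $T$, $\vartheta,\delta\le1$ and $\varepsilon\|A\|^2<1$. They are contained in ours, because at $\beta=\alpha$ both inequalities defining $\Omega(L)$ reduce to $2\alpha+\alpha^2L^2<1$. The bound $2/(1+\omega)$ is known for a single relaxed Tseng step [18].

**Remark 2.** The sequence $\{\gamma_k\}$ is nonincreasing and bounded below by $\min\{\gamma_0,\chi\omega/\kappa_1\}$. Thus
$$\gamma_k\|f(v^k)-f(y^k)\|\le\omega_k\|v^k-y^k\|,\qquad\omega_k:=\omega\gamma_k/\gamma_{k+1}\to\omega.$$
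If $\gamma_0\kappa_1\le\omega$, the step-size never changes. If $\chi<1$, it changes only finitely often, as in ordinary backtracking. The same statements hold for $\tau_k$.

Collect the displacements of one iteration in two vectors of product Hilbert spaces:
$$\begin{aligned}
a^k&=\big(\sqrt{1-2\beta_k}\,(x^k-\tilde x^k),\ v^k-y^k,\ \sqrt\varepsilon(Au^k-w^k),\ \sqrt{\varepsilon(1-2\zeta_k)}\,(t^k-\tilde t^k),\ \sqrt\varepsilon(r^k-t^k),\ z^k-x^{k+1}\big),\\
b^k&=\big(v^k-\tilde x^k,\ u^k-y^k,\ \sqrt\varepsilon(r^k-w^k),\ \sqrt\varepsilon(q^k-\tilde t^k)\big).
\end{aligned}$$
We treat $b^k$ as an error relative to $a^k$, following the viewpoint of Solodov and Svaiter [19]. Define $\sigma_L>0$ by
$$\sigma_L(\alpha,\beta)^2=\frac{(\alpha-\beta)^2+\alpha^2\beta^2L^2+2\alpha\beta\max\{L(\alpha-\beta),\beta-\alpha\}}{\alpha^2(1-2\beta)}.$$
Expanding the two branches of the maximum shows that $\sigma_L<1$ on $\Omega(L)$.

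**Lemma 4.** *Assume (c1)–(c3) and (r1)–(r3).*

*(i) Perform Steps 1 and 2 from two points $x,x'\in C$ with the same parameters and step-sizes. Let $\Delta$ denote the difference of corresponding quantities, and let $x^+$ denote the output. If $f,g$ are monotone, or if $x'\in\Gamma$, then*
$$\|\Delta x^+\|^2\le\|\Delta x\|^2-\|\Delta a\|^2+\|\Delta b\|^2.\tag{7}$$

*(ii) We have $\|b^k\|\le\sigma_k\|a^k\|$, where $\mu_k=\mu\tau_k/\tau_{k+1}$ and*
$$\sigma_k=\max\{\sigma_{L_1}(\alpha_k,\beta_k),\ \sigma_{L_2}(\lambda_k,\zeta_k),\ |1-\vartheta|+\vartheta\omega_k,\ |1-\delta|+\delta\mu_k\}.$$

**Proof.** (i) Put $F=I-S$. Then $x-\tilde x=\alpha Fx$ and $x-v=\beta(\alpha Fx+F\tilde x)$. Monotonicity of $F$, used at $x,x'$ and at $\tilde x,\tilde x'$, gives
$$\langle\Delta(x-v),\Delta\tilde x\rangle\ge-\beta\|\Delta(x-\tilde x)\|^2.$$
By (5),
$$\|\Delta v\|^2\le\|\Delta x\|^2-(1-2\beta)\|\Delta(x-\tilde x)\|^2+\|\Delta(v-\tilde x)\|^2.\tag{8}$$

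Next,
$$v-u=\vartheta(n+\gamma f(y)),\qquad n=v-\gamma f(v)-y,\tag{9}$$
and $n$ is normal to $C$ at $y$. Hence $\langle\Delta(v-u),\Delta y\rangle\ge0$ if $f$ is monotone. If $x'\in\Gamma$, then $v'=y'=u'=x'$, and the same inequality follows from pseudomonotonicity. By (5),
$$\|\Delta u\|^2\le\|\Delta v\|^2-\|\Delta(v-y)\|^2+\|\Delta(u-y)\|^2.\tag{10}$$

The analogues of (10) and (8) hold for $Au\mapsto r$ and $t\mapsto q$. Firm nonexpansiveness gives
$$\|\Delta t\|^2\le\|\Delta r\|^2-\|\Delta(r-t)\|^2,\qquad\|\Delta x^+\|^2\le\|\Delta z\|^2-\|\Delta(z-x^+)\|^2.$$
Finally, expanding the square and using $\varepsilon\|A\|^2\le1$, we get
$$\|\Delta z\|^2\le\|\Delta u\|^2+\varepsilon(\|\Delta q\|^2-\|A\Delta u\|^2).$$
Together these inequalities give (7).

(ii) Put $p=x-Sx$ and $e=Sx-S\tilde x$. Then $v-\tilde x=(\alpha-\beta)p-\beta e$, where $\|e\|\le\alpha L_1\|p\|$ and $\langle p,e\rangle\le\alpha\|p\|^2$. Therefore
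$$\|v-\tilde x\|\le\sigma_{L_1}(\alpha,\beta)\sqrt{1-2\beta}\,\|x-\tilde x\|.$$
Also $u-y=(1-\vartheta)(v-y)+\vartheta\gamma[f(v)-f(y)]$, to which Remark 2 applies. The two components in $H_2$ are estimated in the same way. □

**Theorem 1.** *Assume (c1)–(c3), (r1)–(r3) and $\Gamma\ne\emptyset$. Then $\{x^k\}$ converges weakly to a point of $\Gamma$, and $\sum_k\mathrm{Res}(x^k)^2<\infty$.*

**Proof.** By (r1)–(r3) and Remark 2, there is $\sigma<1$ with $\sigma_k\le\sigma$ for all large $k$. An iteration started at $p\in\Gamma$ stays there and has $a=0$, $b=0$. For large $k$, Lemma 4 therefore gives
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(1-\sigma^2)\|a^k\|^2.\tag{11}$$
So $\lim_k\|x^k-p\|$ exists and $\sum_k\|a^k\|^2<\infty$.

Every point computed in Steps 1 and 2 lies within a constant multiple of $\|a^k\|$ of $x^k$ or of $Ax^k$. By (6) and Lipschitz continuity,
$$\|x^{k+1}-x^k\|\le M\|a^k\|,\qquad\mathrm{Res}(x^k)\le M\|a^k\|\tag{12}$$
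whenever $\sigma_k\le1$. Here $M$ depends only on the parameters, the Lipschitz constants and $\|A\|$. This proves the summability assertion.

Let $x^{k_i}\rightharpoonup\bar x$. Then $y^{k_i}\rightharpoonup\bar x$, while $w^{k_i}\rightharpoonup A\bar x$ and $t^{k_i}\rightharpoonup A\bar x$. By (9), for each $c\in C$,
$$\langle f(y^k),y^k-c\rangle\le(\vartheta\gamma_k)^{-1}\langle v^k-u^k,y^k-c\rangle\to0.$$
Lemma 3 gives $\bar x\in\mathrm{Sol}(C,f)$. Since $x^k-Sx^k\to0$, it also gives $\bar x\in\mathrm{Sol}(C,I-S)$. Testing the latter inequality with $S\bar x$ yields $\bar x=S\bar x$. The same arguments apply to $g$ and $T$ at $A\bar x$. Thus $\bar x\in\Gamma$, and Lemma 1 finishes the proof. □

Theorem 1 controls the best residual, but it allows isolated large residuals at late times. To bound these, we compare the orbit with a shifted copy of itself. The resulting recursion resembles Widman's hole-filling argument in elliptic regularity [20].

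**Theorem 2.** *In addition to the assumptions of Theorem 1, let $f$ and $g$ be monotone on $C$ and $Q$. Suppose that $\alpha_k,\beta_k,\lambda_k,\zeta_k,\gamma_k,\tau_k$ are constant for $k\ge k_0$, and put $\sigma=\sigma_{k_0}\in(0,1)$. Then, for every*
$$0<\theta<\frac12\log_2\frac{1+3\sigma^2}{4\sigma^2},$$
*we have*
$$\mathrm{Res}(x^{k_0+K})\le\frac{M_\theta\,\mathrm{dist}(x^{k_0},\Gamma)}{(\log(K+2))^{\theta}}\qquad\text{for all }K\ge0.\tag{13}$$
*The constant $M_\theta$ depends only on $\theta$, the parameters, the Lipschitz constants and $\|A\|$.*

For constant $\alpha_k,\beta_k,\lambda_k,\zeta_k$, Remark 2 shows that $k_0$ exists whenever $\chi<1$. It also shows that $k_0=0$, for any $\chi$, if $\gamma_0\kappa_1\le\omega$ and $\tau_0\kappa_2\le\mu$.

**Proof.** We may assume $k_0=0$. By (11),
$$\sum_k\|a^k\|^2\le D^2:=\mathrm{dist}(x^0,\Gamma)^2/(1-\sigma^2).$$
Fix $K$ and count time backwards:
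$$X_n=x^{K+1-n},\qquad a_n=a^{K-n},\qquad b_n=b^{K-n},\qquad R(m)=\sum_{0\le n<m}\|a_n\|^2.$$
Put $d_{n,l}=\|a_n-a_{n+l}\|^2-\|b_n-b_{n+l}\|^2$. Apply (7) to pairs of iterates $l$ steps apart and add. This gives
$$\|X_s-X_{s+l}\|^2+\sum_{n=s}^{t-1}d_{n,l}\le\|X_t-X_{t+l}\|^2\qquad(0\le s\le t\le K+1-l).\tag{14}$$
Since $\|b_n\|\le\sigma\|a_n\|$, we have both
$$d_{n,l}\ge(1-\sigma^2)\|a_n\|^2-4\|a_n\|\|a_{n+l}\|\tag{15}$$
and
$$d_{n,l}\ge-2\sigma^2(\|a_n\|^2+\|a_{n+l}\|^2).\tag{16}$$

Let $N,m$ be positive integers with $2N^3m^2\le K+1$, and write $R=R(2N^3m^2)$. By the pigeonhole principle, there is $l\in\{m,2m,\dots,Nm\}$ with
$$\sum_{n=l}^{l+m-1}\|a_n\|^2\le R/N.$$
Since $Nl^2+l\le2N^3m^2$, there is likewise $t\in\{l,2l,\dots,Nl^2\}$ with
$$\sum_{n=t}^{t+l-1}\|a_n\|^2\le R/(Nl).$$
By (12) and the Cauchy–Schwarz inequality, $\|X_t-X_{t+l}\|^2\le M^2R/N$.

Take $s=0$ in (14). Use (15) for $n<m$ and (16) for $n\ge m$. We obtain
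$$(1-\sigma^2)R(m)-\frac{4R}{\sqrt N}-4\sigma^2(R-R(m))\le\frac{M^2R}{N},$$
that is,
$$R(m)\le\frac{4\sigma^2+4N^{-1/2}+M^2N^{-1}}{1+3\sigma^2}\,R(2N^3m^2).\tag{17}$$

Fix $N$ so large that the factor in (17) is at most $4^{-\theta}$. Put $c=2N^3$ and $m_j=c^{2^j-1}$, so that $m_0=1$ and $m_{j+1}=cm_j^2$. Let $j$ be maximal with $m_j\le K+1$. Then $2^j\ge\log(K+2)/(2\log c)$, and iterating (17) gives
$$\|a^K\|=R(1)^{1/2}\le2^{-j\theta}D\le D\Big(\frac{2\log c}{\log(K+2)}\Big)^\theta.$$
Now (13) follows from (12). □

The logarithm arises because (17) links the time scales $m$ and $m^2$. We next show that the algorithm can really pass a fixed fraction of energy from each such scale to the next shorter one.

**Lemma 5.** *Let $\rho\in(0,1)$, $\eta=1/\lceil38/\rho^2\rceil$ and $\Theta=26/(\eta\rho)^2$. For an integer $N\ge1$, put $K=K_N=\eta^{1-2^N}$. There are vectors $h_0,\dots,h_{K+1}$ in a Hilbert space and numbers $s_0,\dots,s_{K+1}>0$ with*
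$$\|h_0\|^2\le4/\rho,\qquad s_0^2\le2,\qquad s_K^2\ge\eta\Theta^{-N}/2,$$
*such that, for $0\le i,j\le K$,*
$$|s_{i+1}-s_i|\le\rho s_i,\qquad\|h_{i+1}-h_i\|^2\le\rho s_i^2,\tag{18}$$
$$\|h_i-h_j\|^2-\|h_{i+1}-h_{j+1}\|^2\ge\rho^{-1}(s_i-s_j)^2-\rho(s_i^2+s_j^2).\tag{19}$$
*Inequality (19) also holds with $h_j,h_{j+1},s_j$ replaced by zero.*

**Proof.** For $0\le n\le N$, put $m_n=\eta^{-2^n}$, $l_n=\eta m_n$ and
$$\psi_n(t)=e^{(t-K-1)/m_n},\qquad p_n(t)=\psi_n(t+1)-\psi_n(t)\ge\psi_n(t)/m_n.$$
Put also $\psi_{N+1}=1$ and $p_{N+1}=0$. On $[0,K+1]$, the function $E_n=2\psi_{n+1}-\psi_n$ lies between $\psi_{n+1}$ and $2\psi_{n+1}$. It satisfies
$$E_n(t)-E_n(t+1)=p_n(t)-2p_{n+1}(t).\tag{20}$$
Moreover, $|E_n'|\le p_n+2p_{n+1}$ and $|E_n'|\le3E_n/m_n$. Hence
$$\big|(\sqrt{E_n})'\big|^2\le\frac{3}{4m_n}(p_n+2p_{n+1}).\tag{21}$$
On an interval of length at most $m_n$, the right side of (21) varies by a factor less than $3$.

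For $n<N$, let $e_{n,i}\in\ell^2(\mathbb Z)$ be the tent $j\mapsto\max\{l_n-|j-i|,0\}$, normalized to have norm one. Then $\|e_{n,i+1}-e_{n,i}\|^2\le3/l_n^2$. For $n=N$, let $e_{N,i}$ be a fixed unit vector.

In both cases, $c_{ij}=\langle e_{n,i},e_{n,j}\rangle$ lies in $[0,1]$ and depends only on $i-j$. For $0\le i,j\le K$, it vanishes when $|i-j|>2l_n$. For $n=N$ this last assertion is vacuous, because $K=l_N$.

Set $h_{n,i}=\sqrt{E_n(i)}\,e_{n,i}$. Then
$$\|h_{n,i}-h_{n,j}\|^2=(1-c_{ij})\big(E_n(i)+E_n(j)\big)+c_{ij}\big(\sqrt{E_n(i)}-\sqrt{E_n(j)}\big)^2.\tag{22}$$
We claim that replacing $(i,j)$ by $(i+1,j+1)$ decreases (22) by at least
$$\big(\sqrt{p_n(i)}-\sqrt{p_n(j)}\big)^2-19\eta\big(p_n(i)+p_n(j)\big)-4\big(p_{n+1}(i)+p_{n+1}(j)\big).\tag{23}$$
If $|i-j|>2l_n$, this follows from (20). If $|i-j|\le2l_n$, it follows from three observations.

- By (20), the first term of (22) increases by at most $2(p_{n+1}(i)+p_{n+1}(j))$.
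- By the mean value theorem, the second term changes by at most $8l_n\sup|(\sqrt{E_n})'|^2$, with the supremum over $[\min\{i,j\},\max\{i,j\}+1]$. By (21), this is at most $18\eta(p_n(i)+2p_{n+1}(i))$.
- The first term of (23) is at most $\eta^2\max\{p_n(i),p_n(j)\}$.

For $n<N$ we have $E_n\le2m_n^2p_{n+1}$. Together with (21), this gives, for every $n\le N$,
$$\|h_{n,i+1}-h_{n,i}\|^2\le6\eta\,p_n(i)+13\eta^{-2}p_{n+1}(i).\tag{24}$$

Now define
$$h_i=\rho^{-1/2}\bigoplus_{n=0}^N\Theta^{(n-N)/2}h_{n,i},\qquad s_i^2=\sum_{n=0}^N\Theta^{n-N}p_n(i).$$
Note that $\sum_n\Theta^{n-N}p_{n+1}(i)\le s_i^2/\Theta$. Sum (23) with the weights $\rho^{-1}\Theta^{n-N}$. The reverse triangle inequality and the bound $19\eta+4/\Theta\le\rho^2$ give (19). Its version with zero follows in the same way from (20).

Summing (24) gives the second part of (18), because $6\eta+13/(\eta^2\Theta)\le\rho^2$. The first part follows from $s_i\le s_{i+1}\le e^{\eta/2}s_i$. The three remaining bounds follow from $E_n\le2$, $p_n(0)\le1$ and $p_0(K)=1-e^{-\eta}$. □

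**Theorem 3.** *Fix $\gamma_0,\tau_0>0$ and parameters satisfying (r1)–(r3) with $\|A\|=1$. There are separable Hilbert spaces and data satisfying (c1)–(c3) such that*

- *$C=H_1$, $Q=\{0\}$, $\|A\|=1$, $g=0$, and $S,T$ are identity maps;*
- *$f$ is cocoercive and weakly sequentially continuous, and $0\in\Gamma$;*
- *the step-sizes never change;*

*and, for some starting point and some $c,\theta'>0$,*
$$\mathrm{Res}(x^k)\ge c(\log k)^{-\theta'}\quad\text{for infinitely many }k.$$
*For fixed $\vartheta$ and $\varepsilon$, one can take $\theta'=O(\log(1/\omega))$ as $\omega\to0$.*

**Proof.** We construct a $(1/\omega)$-cocoercive $F$ with $F(0)=0$ and take $f=F/\gamma_0$. Then $F$ is $\omega$-Lipschitz, so the step-sizes never change. Algorithm 1 becomes
$$y^k=x^k-P^k,\qquad x^{k+1}=(I-\varepsilon A^*A)(x^k-\vartheta G^k),\tag{25}$$
where $P^k=F(x^k)$ and $G^k=F(y^k)$.

We first prescribe vectors obeying (25), and call $(x^k,P^k)$ and $(y^k,G^k)$ their *nodes*. Lemma 2 will then supply $F$. The quadratic form $\Psi$ of that lemma is additive over orthogonal sums.

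*Step 1: a bounded model orbit.* Put $\kappa=\omega/2$ and $t_0=\omega^2\vartheta/16$. Regard $E=L^2([0,t_0];\mathbb C)$ as a real Hilbert space. For a small $c_1>0$, let
$$\xi_k(t)=c_1e^{\mathrm ikt},\qquad\varphi_k=\xi_k-\xi_{k+1}.$$
On $\mathbb R\oplus E$, let $A$ be the first coordinate, and set
$$\bar x^k=\Big(-\frac{\vartheta(1-\varepsilon)}{\varepsilon},\ \xi_k\Big),\qquad\bar P^k=\Big(1+\kappa,\ \kappa\xi_k-\frac{\varphi_k}{\omega\vartheta}\Big),\qquad\bar G^k=\Big(1,\ \frac{\varphi_k}{\vartheta}\Big).$$
With $\bar y^k=\bar x^k-\bar P^k$, these bounded sequences satisfy (25).

For differences between indices $i\ne j$, we have
$$\langle\Delta\varphi,\Delta\xi\rangle=\tfrac12\|\Delta\varphi\|^2,\qquad\|\Delta\varphi\|\le t_0\|\Delta\xi\|,\qquad\|\Delta\varphi\|^2\ge c_2c_1^2t_0^5,$$
with an absolute constant $c_2>0$. For the last bound, use $|1-e^{\mathrm it}|\ge t/2$ and the fact that $\int_0^1u^2(1-\cos su)\,du$ is at least a positive constant times $\min\{s^2,1\}$.

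We now evaluate $\Psi$ on the difference of two distinct nodes.

- For two $x$-nodes, $\|\Delta\varphi\|/(\omega\vartheta)\le\kappa\|\Delta\xi\|/8$. Hence $\Psi\ge(\frac78-\frac{81}{128})\kappa\|\Delta\xi\|^2$.
- For two $y$-nodes, direct substitution gives $\Psi=\frac{1-\kappa}{2\vartheta}\|\Delta\varphi\|^2$.
- For an $x$-node and a $y$-node, the first coordinate contributes $\kappa(1+\kappa)-\kappa^2/\omega\ge\kappa/2$. Fix $c_1$ so small that the contribution of $E$ is at least $-\kappa/4$.

Thus $\Psi\ge c_0>0$ on all these differences.

*Step 2: modulation.* Take $h_k,s_k$ from Lemma 5, with $\rho$ to be chosen. Define
$$\hat x^k=s_k\bar x^k,\qquad\hat P^k=s_k\bar P^k,\qquad\hat G^k=s_{k+1}\bar G^k+\frac{s_k-s_{k+1}}{\vartheta}\bar x^k.$$
These vectors satisfy (25), because $\hat x^k-\vartheta\hat G^k=s_{k+1}(\bar x^k-\vartheta\bar G^k)$. By (18), each node of index $k$ is $s_k$ times a model node, up to an error $O(\rho s_k)$.

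Below, $M_1,M_2,M_3$ do not depend on $\rho$ or $N$. Take two distinct nodes with indices $i,j$, ordered so that $s_i\ge s_j$. For small $\rho$, Step 1 and Young's inequality show that their difference satisfies
$$\Psi\ge c_0s_i^2-M_1s_i(s_i-s_j+\rho s_i)\ge\frac{c_0}{2}s_i^2-M_2(s_i-s_j)^2.\tag{26}$$
After enlarging $M_2$, the final bound also holds when the second node is $(0,0)$ and $s_j=0$.

*Step 3: compensation.* Add an orthogonal summand on which $A$ vanishes. Put $d_k=h_k-h_{k+1}$ and
$$x^k=(\hat x^k,h_k),\qquad P^k=(\hat P^k,d_k/\vartheta),\qquad G^k=(\hat G^k,d_k/\vartheta).$$
Again (25) holds. Since
$$2\langle d_i-d_j,h_i-h_j\rangle\ge\|h_i-h_j\|^2-\|h_{i+1}-h_{j+1}\|^2,$$
inequalities (18) and (19) show that the new summand contributes at least
$$\frac{(s_i-s_j)^2}{2\vartheta\rho}-M_3\rho s_i^2\tag{27}$$
to $\Psi$. This includes the comparison with $(0,0)$.

Fix $\rho$, independently of $N$, so small that the sum of (26) and (27) is nonnegative. Let $V_N$ be the finite-dimensional span of the vectors $x^k,P^k,G^k$, $0\le k\le K_N$, and of the first coordinate axis. Lemma 2 gives a $(1/\omega)$-cocoercive $F_N$ on $V_N$ with $F_N(0)=0$ that interpolates all these nodes. Its orbit satisfies
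$$\|F_N(x^{K_N})\|\ge s_{K_N}\ge\sqrt{\eta/2}\,\Theta^{-N/2},$$
and $\|x^0\|$ is bounded independently of $N$.

*Step 4: a single instance.* Rescale the $N$-th example by replacing $F_N$ with $2^{-N}F_N(2^N\cdot)$ and $x^0$ with $2^{-N}x^0$. Take the orthogonal sum over $N$ of the spaces, the operators, the maps $A$ and the starting points. Then $H_2=\ell^2$ and $\|A\|=1$.

The resulting $F$ is $(1/\omega)$-cocoercive. It is weakly sequentially continuous, since it is bounded on bounded sets and acts continuously on each finite-dimensional block. The iteration (25) also acts blockwise.

Put $\theta'=\log_2(2\sqrt\Theta)$. Since $\log K_N\ge2^N$,
$$\mathrm{Res}(x^{K_N})\ge\|f(x^{K_N})\|\ge\gamma_0^{-1}\sqrt{\eta/2}\,(2\sqrt\Theta)^{-N}\ge\gamma_0^{-1}\sqrt{\eta/2}\,(\log K_N)^{-\theta'}.$$

Finally, fix $\vartheta,\varepsilon$ and let $\omega\to0$. Each of $1/c_1$, $1/c_0$, $M_1$, $M_2$, $M_3$, $1/\rho$ and $\Theta$ can, in that order, be bounded by a fixed power of $1/\omega$. This gives the assertion about $\theta'$. □

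**Remark 3.** Take $\vartheta=\delta=1$, $\mu=\omega$, and sufficiently small constants $\alpha=\beta$ and $\lambda=\zeta$. Then $\sigma=\omega$. Theorems 2 and 3 show that the optimal exponent of $\log k$ has exact order $\log(1/\omega)$ as $\omega\to0$.

The next two examples satisfy the hypotheses of [3] and have constant step-sizes. They show that, without the extra assumptions of Theorem 2, the logarithmic factor in (13) cannot be replaced by any null sequence. In both, $H_2=\{0\}$ and $C=H_1$.

**Example 1** (pseudomonotone $f$)**.** Let $H_1=\mathbb R$, $S=I$, $x^0=3$ and
$$\gamma_0f(x)=\omega\min\{x,\max\{\eta,2-x\}\},\qquad0<\eta<1/2.$$
The operator $f$ is $(\omega/\gamma_0)$-Lipschitz. It has the sign of $x$, so it is pseudomonotone, and $x^k\to0$.

While $x^k\ge5/2$, each step has length $\vartheta\omega\eta<\eta$. While $x^k>3/2$, each step has length less than $1$. Hence $x^k\in[1/2,3/2]$ for some $k\ge1/(2\eta)$. At that iterate, $\mathrm{Res}(x^k)\ge\omega/(2\gamma_0)$, however small $\eta$ is.

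**Example 2** (varying $\beta_k$)**.** Let $L_1>1$, and fix admissible pairs $(\alpha,\beta')$ and $(\alpha,\beta'')$ with $\beta'\ne\beta''$. In $\mathbb R^{N+1}$, let $J_j$ send $e_j$ to $-e_{j+1}$, send $e_{j+1}$ to $e_j$, and annihilate the other basis vectors. For $1\le j\le N$, put $n_j=n2^{N-j}$ and $\nu_j=\pi/(2n_j)$. Define skew matrices $B_1,B_2$ by
$$\beta'(1+\alpha)B_1+\vartheta B_2=\sum_{j\text{ odd}}\nu_jJ_j,\qquad\beta''(1+\alpha)B_1+\vartheta B_2=\sum_{j\text{ even}}\nu_jJ_j.$$
Take $S=I-B_1$ and $f=B_2/\gamma_0$. For large $n$, independently of $N$, the map $S$ is $L_1$-Lipschitz and $\|B_2\|\le\omega$.

Start from $e_1$. In stage $j$, perform $n_j$ iterations, using $\beta'$ if $j$ is odd and $\beta''$ if $j$ is even. Each iteration is a linear map of norm at most $1$, by (11). It equals $I-\beta_k(1+\alpha)B_1-\vartheta B_2$ plus terms of degrees two to four in $B_1,B_2$.

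These matrices are tridiagonal and $\nu_{j+1}=2\nu_j$. So, on unit vectors of $\mathrm{span}\{e_j,e_{j+1}\}$, an iteration of stage $j$ differs from $\exp(-\nu_jJ_j)$ by $O(\nu_j^2)$. The final iterate is therefore within $O(\sum_jn_j\nu_j^2)=O(1/n)$ of $e_{N+1}$.

Fix $n$ so that this error is at most $1/4$. Since $\|B_1\|\le2\|B_1e_{N+1}\|$, the final residual is at least $\|B_1e_{N+1}\|/2$. This positive number does not depend on $N$, whereas the number of iterations tends to infinity with $N$.

## 4. Application to Tseng's Method for Monotone Inclusions

In Theorem 3, the step for $f$ and the step for the linear constraint nearly cancel. With a single operator this cannot happen, and (14) gives a polynomial rate. I am not aware of an earlier last-iterate rate for Tseng's method in the following generality.

**Theorem 4.** *Let $\mathcal M$ be maximally monotone on $H$, and let $f:H\to H$ be monotone and $\kappa$-Lipschitz. Assume that $Z=(f+\mathcal M)^{-1}(0)\ne\emptyset$ and $\sigma:=\gamma\kappa\in(0,1)$. Define*
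$$y^k=(I+\gamma\mathcal M)^{-1}(x^k-\gamma f(x^k)),\qquad x^{k+1}=y^k+\gamma[f(x^k)-f(y^k)].$$
*There are $M(\sigma),\theta(\sigma)>0$, depending only on $\sigma$, such that*
$$\mathrm{dist}\big(0,(f+\mathcal M)(y^K)\big)\le\frac{M(\sigma)\,\mathrm{dist}(x^0,Z)}{\gamma\,(K+1)^{\theta(\sigma)}}\qquad\text{for all }K\ge0.$$
*One can take $\theta(\sigma)\to1/2$ as $\sigma\to0$.*

**Proof.** Put $a^k=x^k-y^k$ and $b^k=x^{k+1}-y^k$. Then $\|b^k\|\le\sigma\|a^k\|$ and
$$x^k-x^{k+1}=a^k-b^k\in\gamma(f+\mathcal M)(y^k).$$
By (5), inequalities (7) and (11) hold, with $Z$ in place of $\Gamma$. So do (14) and (16), in the backward notation of Theorem 2. It suffices to bound $\|a^K\|$.

Write $c=1-\sigma^2$, $e_n=a_n-b_n=X_{n+1}-X_n$ and $w_n=a_n+b_n$. Then
$$d_{n,l}=\langle e_n-e_{n+l},w_n-w_{n+l}\rangle,\qquad\langle e_n,w_n\rangle\ge c\|a_n\|^2,\qquad\|e_n\|,\|w_n\|\le2\|a_n\|.$$
Let $\Lambda=16/c$. Take integers $m\ge4\Lambda^2$ and $B\ge4$ with $Bm\le K+1$. Put $R=R(Bm)$ and $L=\lceil\Lambda\sqrt m\rceil\le m$.

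By averaging, there is an integer $t\in[2m,(B-1)m)$ with
$$\sum_{n=t}^{t+L-1}\|a_n\|^2\le\frac{LR}{(B-3)m}.$$
Hence, for $1\le l\le L$,
$$\|X_t-X_{t+l}\|^2\le E:=16\Lambda^2R/(B-3).$$
For these $l$ and all $s\le t$, inequalities (14) and (16) give
$$\|X_s-X_{s+l}\|^2\le W^2:=E+4\sigma^2R,\tag{28}$$
$$\sum_{n<2m-l}d_{n,l}\le E+4\sigma^2(R-R(m)).\tag{29}$$

For $0\le n<2m$, let $I_n$ be the set of integers $n'\in[0,2m)$ with $0<|n-n'|\le L$. It has at least $L$ elements and consists of at most two intervals of length at most $L$. By (28), $\|\sum_{n'\in I_n}e_{n'}\|\le2W$. The average over $l=1,\dots,L$ of the left side of (29) is therefore
$$\frac1L\sum_{n<2m}\Big\langle w_n,\sum_{n'\in I_n}(e_n-e_{n'})\Big\rangle\ge cR(2m)-\frac{4W}{L}\sqrt{2mR(2m)}\ge\frac c2R(2m)-\frac c{16}W^2.$$
Since $R(m)\le R(2m)$, we conclude that
$$R(m)\le\varrho\,R(Bm),\qquad\varrho=\frac{4\sigma^2+c\sigma^2/4+32\Lambda^2/(B-3)}{4\sigma^2+c/2}.$$

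For large $B$ we have $\varrho<1$. Iterating from $m=\lceil4\Lambda^2\rceil$ and using (11) proves the estimate with
$$\theta(\sigma)=\frac{\log(1/\varrho)}{2\log B}.$$
For small $\sigma$, choose $B=3+\lceil\sigma^{-2}\rceil$. Then $\varrho$ has exact order $\sigma^2$, and $\theta(\sigma)\to1/2$. □

## 5. Concluding Remarks

For monotone variational inequalities and eventually constant parameters and step-sizes, the worst-case residual of Algorithm 1 decays polylogarithmically. The upper and lower exponents agree in order in the regime of Remark 3, but their exact optimal value is not determined here. The lower bound concerns the last iterate of this algorithm only. Its best residual is $o(k^{-1/2})$ by Theorem 1.

Two further questions are left open. The first is whether any uniform rate survives when $\chi=1$ and a step-size is reduced infinitely often. The second is whether the exponent in Theorem 4 can equal $1/2$ for a fixed step-size.
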